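\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=black,linkcolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Bipartite random-access networks with edge dynamics: a short proof and some corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study random-access networks on a bipartite graph whose edges appear and disappear at rate $\lambda$. Activation rates grow polynomially with the queue lengths, and one part $V$ is much more aggressive than the other part $U$. Sfragara classified the mean time needed to pass activity from $U$ to $V$ when the queues are large. We give a short, self-contained proof of a corrected form of this classification. For fast, regular and competitive dynamics the mean has order $1/\lambda$, even without conditioning on typical behavior, unless the edges are faster than the activation clocks in $V$, in which case it saturates. For non-competitive dynamics the network agrees with the static one. We rederive the typical static mean when $U$ has no isolated nodes and, in the critical and supercritical regimes, the queues in $V$ outlast those in $U$. Examples show that restrictions of this kind are needed, and that two supplementary claims in the original theorem are false.
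\end{abstract}

\section{Motivation and background}

This paper revisits the main theorem of Sfragara \cite[Theorem 3.3]{S21}. Section~\ref{s:static} recalls the work on static networks, Section~\ref{s:mobility} describes the dynamic problem, and Section~\ref{s:route} explains what is proved here.

\subsection{Wireless random-access networks}
\label{s:static}

In a carrier-sensing protocol, a device tries to transmit at random times and refrains when a nearby device is transmitting. This gives a hard-core model on an interference graph. On a bipartite graph with high activation rates, one part can hold the medium for a long time while the other starves. Borst, den Hollander, Nardi and Sfragara studied the length of this period for queue-based rates, first on complete bipartite graphs \cite{BdHNS18} and then on arbitrary bipartite graphs \cite{BdHNS20}.

\subsection{User mobility}
\label{s:mobility}

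To model moving users, \cite{S21} lets every edge flip at rate $\lambda$. The proof there follows the nodes of $V$ one by one. It finds the phase-type law of the time at which a node loses all its edges, compares this time with the nucleation time from \cite{BdHNS18}, and orders the activations using \cite{BdHNS20}. These inputs rest in turn on path large deviations and on the metastability theory of \cite{BdHNT22} and \cite{dHNT18}.

\subsection{A shorter route}
\label{s:route}

The order of the transition time can be found without following the activations. For the lower bound, a single bottleneck of the initial graph is enough. For the upper bound, we wait for the graph to become empty and then complete: the empty graph lets $V$ in, and the complete graph shuts $U$ out. With the two counting lemmas of Section~\ref{s:lemmas}, this settles fast, regular and competitive dynamics together, for every initial graph. The non-competitive case reduces at once to the static network. Where \cite{S21} cites the static asymptotics, we prove them in Appendix~\ref{s:app}, under Assumption~\ref{a:static}. No result of the papers above is used.

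The theorem of \cite{S21} is not true in full as printed. The order $1/\lambda$ fails for extremely fast edges, the static formulas need a hypothesis, and two claims about the case where $1/\lambda$ has the order of the queue lengths fail. Section~\ref{s:discussion} lists the differences between the two statements.

\section{Model description}

In this section we recall the model of \cite[Section 2]{S21} and fix notation.

\subsection{The static model}

Let $G$ be a bipartite graph with parts $U$ and $V$ of sizes $M,N\geq1$. A node $w$ is active ($X_w=1$) or inactive ($X_w=0$), and it is \emph{blocked} when it has an active neighbor. Packets reach each node at rate $\sigma$ and have exponential sizes with parameter $\xi_U$ or $\xi_V$. We write $Q_w^+(t)$ for the work that has arrived at $w$ by time $t$. The queue $Q_w$ decreases at speed $c$ while $w$ is active and $Q_w>0$. The loads $\rho_U=\sigma/\xi_U$ and $\rho_V=\sigma/\xi_V$ are smaller than $c$.

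Deactivation clocks tick at rate $1$, whatever the queue length. The activation clock of $w$ ticks at rate $g_U(Q_w)$ or $g_V(Q_w)$, according to its part, and activates $w$ unless $w$ is blocked. Here
\begin{equation}
g_U(x)=Bx^{\beta},\qquad g_V(x)=B'x^{\beta'},\qquad B,B',\beta>0,\quad \beta'>\beta+1.
\end{equation}
Initially $U$ is active, $V$ is inactive, and the queues equal $\gamma_Ur$ in $U$ and $\gamma_Vr$ in $V$, with $\gamma_U\geq\gamma_V>0$. The \emph{transition time} $\T$ is the first time at which all of $V$ is active and all of $U$ is inactive. The \emph{draining times} are
\begin{equation}
T_U=\frac{\gamma_Ur}{c-\rho_U},\qquad T_V=\frac{\gamma_Vr}{c-\rho_V}.
\end{equation}

All asymptotics are as $r\to\infty$, and w.h.p.\ means with probability tending to $1$. We write $f\prec g$, $f\preceq g$ and $f\asymp g$ for $f=o(g)$, $f=O(g)$ and $f=\Theta(g)$. The letters $C$ and $p$ denote positive constants that do not depend on $r$ and may change from line to line.

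\subsection{Adding edge dynamics}

Starting from $G$, each of the $MN$ possible edges flips between present and absent at rate $\lambda=\lambda(r)$, independently of everything else. If an edge appears between two active nodes, its endpoint in $U$ deactivates. The static network is the case $\lambda=0$.

Let $\mathcal N_t$ be the event that no edge flips in $[0,t]$. For any initial graph and any bipartite graph $G'$ on $(U,V)$,
\begin{equation}
\label{e:edges}
\PP(\mathcal N_t)=e^{-MN\lambda t},\qquad
\PP\big(G(t)=G'\big)\geq\Big(\frac{1-e^{-2\lambda t}}{2}\Big)^{MN}.
\end{equation}
The proof of the main theorem needs no other estimate on the edges.

\section{Main results}

In this section we state the results and compare them with those of \cite{S21}.

\subsection{Model with queue-based activation rates}

The algorithm of \cite{BdHNS20} starts from $G_1=G$. At step $k$, with current graph $G_k$ on $(U_k,V_k)$, it picks a node $v_k\in V_k$ of minimum degree $\bar d_k$ and deletes it together with its neighbors. Any resulting order $a=(v_1,\dots,v_N)$ is an \emph{admissible path}. Let $m_k$ be the number of distinct neighborhoods in $G_k$ among the nodes of $V_k$ of degree $\bar d_k$. Let $\mathcal F_a$ be the event that the nodes of $V$ first activate in the order $a$. Put
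\begin{equation}
d^*=\max_k\bar d_k,\qquad \theta=1\wedge\beta(d^*-1)^+.
\end{equation}
The regime is \emph{subcritical}, \emph{critical} or \emph{supercritical} when $\beta(d^*-1)$ is smaller than, equal to or larger than $1$.

\begin{definition}[\textbf{Traps}]
A \emph{$d$-trap} is a pair $W\subseteq U$, $\emptyset\neq S\subseteq V$ such that all neighbors of $W$ lie in $S$ and every node of $S$ has at least $d$ neighbors in $W$.
\end{definition}

The pair $(U_k,V_k)$ is a $\bar d_k$-trap. Conversely, for any $d$-trap $(W,S)$, the first node of $S$ to be picked still has degree at least $d$. Hence $d^*$ is the largest $d$ for which $G$ has a $d$-trap, and it does not depend on the path.

The next assumption is used only for formulas that come from the static network.

\begin{assumption}[\textbf{Static asymptotics}]
\label{a:static}
No node of $U$ is isolated in $G$. In the critical and supercritical regimes, also $T_V>T_U$.
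\end{assumption}

\begin{theorem}[\textbf{Mean transition time}]
\label{t:main}
Let $G$ be any initial graph, and let $\mathcal E=\mathcal E(r)$ be any events with $\liminf\PP(\mathcal E)>0$.
\begin{itemize}
\item[\rm(FD)] If $\lambda\to\infty$, then $\EE[\T\mid\mathcal E]\asymp\lambda^{-1}\vee r^{-\beta'}=o(1)$. The order is $\lambda^{-1}$ exactly when $\lambda\preceq r^{\beta'}$.
\item[\rm(RD)] If $\lambda$ is a positive constant, then $\EE[\T\mid\mathcal E]\asymp\lambda^{-1}$.
\item[\rm(SDc)] If $\lambda\to0$ and $\lambda\succeq r^{-\theta}$, then $\EE[\T\mid\mathcal E]\asymp\lambda^{-1}$. In particular, the order is $r^\alpha$ when $\lambda=r^{-\alpha}$ with $0<\alpha\leq\theta$.
\item[\rm(SDnc)] If $\lambda\prec r^{-\theta}$, choose $H$ with $r^\theta\prec H\prec\lambda^{-1}$. Then $\mathcal N_H$ occurs w.h.p., and given $\mathcal N_H$ the network has exactly the static law on $[0,H]$.

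If moreover Assumption~\ref{a:static} holds and $H/r^\theta\to\infty$ slowly enough, then $\mathcal B=\mathcal N_H\cap\{\T\leq H\}$ occurs w.h.p.\ and the following hold for every admissible path $a$.
\begin{itemize}
\item[\rm(I)] In the subcritical regime,
\begin{equation}
\EE[\T\mid\mathcal F_a\cap\mathcal B]=\sum_{k:\,\bar d_k=d^*}\frac{g_U(\gamma_Ur)^{d^*-1}}{m_kd^*}\,[1+o(1)].
\end{equation}
\item[\rm(II)] In the critical regime, with $\kappa=d^*B^{1-d^*}/(c-\rho_U)$,
\begin{equation}
\EE[\T\mid\mathcal F_a\cap\mathcal B]=\Big(1-\prod_{k:\,\bar d_k=d^*}\frac{m_k\kappa}{1+m_k\kappa}\Big)T_U\,[1+o(1)].
\end{equation}
\item[\rm(III)] In the supercritical regime, $\EE[\T\mid\mathcal B]=T_U\,[1+o(1)]$.
\end{itemize}
In {\rm(I)} and {\rm(II)}, the network w.h.p.\ follows an admissible path.
\end{itemize}
\end{theorem}

For $\lambda=1/r$, equations (3.8) and (3.9) of \cite{S21} assert in addition that, given typical behavior, w.h.p.\ $\T<T_U$ in the critical regime, and w.h.p.\ $\T\leq T_U$, with an atom at $T_U$, in the supercritical regime. There $T_U$ is specified up to a factor $1+o(1)$. Part (ii) below refutes both assertions, and part (i) gives a version that holds.

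\begin{proposition}[\textbf{The time scale $r$}]
\label{p:one}
Let $\lambda=1/r$.
\begin{itemize}
\item[\rm(i)] Suppose that Assumption~\ref{a:static} holds, and condition on $\mathcal N_{2T_U}$, whose probability is a positive constant. Then w.h.p.\ $\T<T_U$ in the critical regime, and $\T/T_U\to1$ in probability in the supercritical regime.
\item[\rm(ii)] Let $\beta=1$. There are a critical graph and a supercritical graph, both without isolated nodes, such that for all values of the other parameters $\liminf\PP(\T>T_U+\delta r)>0$ for some $\delta>0$.
\end{itemize}
\end{proposition}

\subsection{Discussion and related work}
\label{s:discussion}

\textbf{Typical behavior.} The results of \cite{S21} are conditional on high-probability events that describe typical behavior. In (FD), (RD) and (SDc) we allow any such event, and also no conditioning at all. In (SDnc) we make a specific choice. Our $\mathcal B$ is more restrictive than the event in \cite{S21}, since it excludes all early flips as well as exceptionally long transitions. We make no claim about the mean in (SDnc) without this cutoff.

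\medskip\noindent
\textbf{Corrections.} The remaining differences are as follows.
\begin{itemize}
\item[(a)] In (FD), \cite{S21} gives the order $\lambda^{-1}$ for all $\lambda\to\infty$. This fails for $\lambda\succ r^{\beta'}$, because a node of $V$ must still wait for its own clock.
\item[(b)] The two claims for $\lambda=1/r$ are replaced by Proposition~\ref{p:one}. By part (i), the supercritical atom at $T_U[1+o(1)]$ survives under Assumption~\ref{a:static}.
\item[(c)] In (SDnc), \cite{S21} asserts the static asymptotics without Assumption~\ref{a:static}. Our reduction to the static network needs no assumption, but the formulas can fail if $U$ has isolated nodes or if $T_V<T_U$ (Remark~\ref{r:needed}). We do not treat the formulas (II) and (III) when $T_V=T_U$. Note also that $m_k$ counts neighborhoods, since nodes with the same neighborhood are unblocked together. For complete bipartite graphs $m_1=1$, in agreement with \cite[Theorem 1.7]{BdHNS18}.
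\end{itemize}

\noindent
\textbf{Related work.} The classification by speed, and the insight that disconnection lets a node activate on time scale $\lambda^{-1}$, are due to \cite{S21}. The static trichotomy, the algorithm and $d^*$ are from \cite{BdHNS18} and \cite{BdHNS20}. Lemma~\ref{l:priority} is a variant of ``activation sticks'' \cite[Lemma 2.2]{BdHNS20}. The exponent in Lemma~\ref{l:trap} is familiar from birth-death computations (see \cite{ZBvL12}). Treating excursions as trials, as we do in the appendix, is classical (see \cite{BdHNT22}, \cite{K79}). Times at which all nearby edges are absent also serve as regeneration times for random walk on dynamical percolation (see \cite{PSS15}).

\section{The node dynamics}
\label{s:lemmas}

In this section we show that traps are hard to leave, and that an unblocked node of $V$ with a long queue stays unblocked.

\subsection{Leaving a trap}

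An \emph{excursion} of $W\subseteq U$ is a maximal time interval during which some node of $W$ is inactive. We count the deactivation that opens it as part of it.

\begin{lemma}[\textbf{Deep excursions}]
\label{l:trap}
Fix the trajectory of the edges, let $d\geq1$, and let all of $W$ be active at time $0$. Let $\tau\leq t$ be a stopping time before which the nodes of $W$ are unblocked and have activation rates at least $g$. The probability that some excursion has seen $d$ deactivations in $W$ by time $\tau$ is at most
\begin{equation}
\label{e:trap}
Mt\,(4M/g)^{d-1}.
\end{equation}
Consequently, \eqref{e:trap} bounds the probability that a node of $S$ activates by time $t$, with $(W,S)$ a $d$-trap and the rates in $W$ at least $g$ until that moment.
\end{lemma}

\begin{proof}
On average at most $Mt$ excursions start by time $t$. Within an excursion and up to $\tau$, each further jump in $W$ is a deactivation with conditional probability at most $M/g$. An excursion ends once its activations match its deactivations. So if it sees $d$ deactivations, then $d-1$ of its first $2(d-1)$ further jumps are deactivations. A union bound over their positions gives \eqref{e:trap}.

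In a $d$-trap, $W$ is unblocked until a node of $S$ activates, and this requires $d$ nodes of $W$ to be inactive together. This gives the second claim.
\end{proof}

\subsection{Priority of the aggressive nodes}

Put $n=\lceil\log^2r\rceil$, and let $\zeta$ be the first time at which a queue in $U$ exceeds $n^2r$. Since $\EE\exp(\xi_UQ_u^+(t)/2)=e^{\sigma t}$, Markov's inequality gives, for fixed $K$ and large $r$,
\begin{equation}
\label{e:zeta}
\PP(\zeta\leq Knr)\leq e^{-r}.
\end{equation}
Call $v\in V$ \emph{ready} when it is inactive and unblocked, and
\begin{equation}
\label{e:ready}
Q_v\geq r/n^2,\qquad \max_{u\in U}Q_u\leq n^2r.
\end{equation}

\begin{lemma}[\textbf{Priority}]
\label{l:priority}
Let $\lambda\leq1$ and fix $K$. Uniformly in the initial state, w.h.p.\ the following hold on $[0,Kr]$. The total time during which some node is ready is $o(1)$, and during this time no node or edge changes state, except through activations in $V$. In particular, an unblocked $v\in V$ stays unblocked as long as \eqref{e:ready} holds.
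\end{lemma}

\begin{proof}
Activations and deactivations alternate, so $v$ activates at most $1+Kr$ times on average. While ready, it activates at rate at least $g_V(r/n^2)$. Its expected ready time is therefore at most $(1+Kr)/g_V(r/n^2)=o(1)$. During this time the excluded changes occur at total rate at most $Mg_U(n^2r)+M+N+MN$. Their expected number is thus at most $Cn^{2\beta+2\beta'}r^{1+\beta-\beta'}=o(1)$. Finally, $v$ can become blocked only while it is inactive, through a flip or an activation in $U$.
\end{proof}

\section{Proofs of the main results}

We first treat (FD), (RD) and (SDc) together, then (SDnc), and finally Proposition~\ref{p:one}.

\subsection{Proof for fast, regular and competitive dynamics}

Put $h=\lambda^{-1}\vee r^{-\beta'}$. In all three cases $h\preceq r^\theta\leq r$. We show that, for small $\eps>0$ and large $r$,
\begin{equation}
\label{e:goal}
\PP(\T\leq\eps h)\leq C\eps,\qquad \EE[\T]\leq Ch.
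\end{equation}
This suffices, because it gives
\[
\eps h\Big(1-\frac{C\eps}{\PP(\mathcal E)}\Big)\leq\EE[\T\mid\mathcal E]\leq\frac{Ch}{\PP(\mathcal E)}.
\]

\begin{proof}[Proof of the lower bound]
Suppose that $h=\lambda^{-1}$. For $t\leq\gamma_Ur/(2c)$, the queues in $U$ are at least $\gamma_Ur/2$. A transition by time $t$ requires a flip or an escape from a $d^*$-trap of $G$. By Lemma~\ref{l:trap},
\[
\PP(\T\leq t)\leq MN\lambda t+Ctr^{-\theta}\leq Ct/h.
\]
This also holds for $d^*=0$, since some node of $U$ must deactivate. Suppose instead that $h=r^{-\beta'}$. The activation clock of a given $v\in V$ must tick, so for $t\leq1$,
\[
\PP(\T\leq t)\leq t\,\EE\big[g_V(\gamma_Vr+Q_v^+(1))\big]\leq Ct/h.
\]
In both cases take $t=\eps h$.
\end{proof}

\begin{proof}[Proof of the upper bound]
We cut time into trials of length $\ell\asymp h$ such that
\begin{equation}
\label{e:trial}
\PP\big(\T\wedge\zeta\leq(k+1)\ell\ \big|\ \text{history up to }k\ell\big)\geq p,\qquad 0\leq k<n.
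\end{equation}

\emph{Step 1: trials for $\lambda\geq1$.} We begin with a bound valid for every $\lambda$. Let $0<s\leq1$, and start from any state whose queues in $V$ are at least $x+(2N+1)c$. Until time $(2N+1)s$, the activation clocks in $V$ contain independent Poisson subclocks of rate $g_V(x)$. Number the nodes of $V$ and require that:
\begin{itemize}
\item[-] no deactivation clock in $V$ ticks before time $(2N+1)s$;
\item[-] for each $j$, the $j$-th subclock ticks in $[(2j-1)s,2js]$, and the graph is empty at its first tick there;
\item[-] the graph is complete at time $(2N+1)s$.
\end{itemize}
At the end all of $V$ is active, and hence all of $U$ is inactive. The graph is inspected at $N+1$ times that are independent of the edges and at least $s$ away from each other and from $0$. By \eqref{e:edges},
\begin{equation}
\label{e:short}
\PP\big(\T\leq(2N+1)s\big)\geq p\,\big(1\wedge sg_V(x)\big)^N(1\wedge\lambda s)^{MN(N+1)}.
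\end{equation}
For $\lambda\geq1$, take $s=h$, $x=\gamma_Vr/2$ and $\ell=(2N+1)h$. The first $n$ trials reduce each queue by only $O(n)$, so \eqref{e:short} gives \eqref{e:trial}.

\medskip
\emph{Step 2: trials for $\lambda<1$.} Now $h=\lambda^{-1}>1$. Fix $v\in V$, and call a state \emph{good} if the graph is complete and $v$ is active. From any good state the transition occurs within two time units with probability at least $p$. Indeed, it suffices that no edge flips, no node of $V$ deactivates, and each node of $V$ receives a packet of size at least $1+2c$ in the first unit and an activation tick in the second.

Take $\ell=(L+5)h$ and measure time from the start of the trial. Require that:
\begin{itemize}
\item[-] the graph is complete throughout $I=[h,(L+1)h]$, empty at time $(L+2)h$, and complete at time $(L+3)h$;
\item[-] at least $3ch$ units of work reach $v$ during $I$;
\item[-] the conclusion of Lemma~\ref{l:priority} holds during the trial.
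\end{itemize}
For a large constant $L$, the second event has probability at least $1/2$ by Chebyshev's inequality. It is independent of the first, so by \eqref{e:edges} and Lemma~\ref{l:priority} all three occur with probability at least $p$. We claim that a good state or $\zeta$ is then reached by time $(L+3)h$, which gives \eqref{e:trial}.

Suppose that $\zeta$ is not reached. If $v$ is active at some time in $I$, we are done. Otherwise its queue fills during $I$, so that $Q_v\geq ch$ on $[(L+1)h,(L+3)h]$. In the first $n$ trials we also have $Q_v\geq\gamma_Vr-cn\ell$. On this interval the two bounds give
\[
Q_v\geq\frac{\gamma_Vr}{1+n(L+5)}\geq\frac{r}{n^2}.
\]
Now $v$ is unblocked when the graph is empty, and it stays unblocked by Lemma~\ref{l:priority}. It cannot be ready at the flip that completes the graph, so it is active at that flip. The resulting state is good.

\medskip
\emph{Step 3: summation.} From any state, with probability at least $p$ all queues in $V$ exceed $1+(2N+1)c$ one time unit later. Apply \eqref{e:short} with $s=x=1$ and repeat. Since $\lambda\succeq1/r$, the mean transition time from any state is at most $Cr^{MN(N+1)}$. By \eqref{e:zeta} and \eqref{e:trial}, $\PP(\T>k\ell)\leq(1-p)^k+e^{-r}$ for $k\leq n$. Therefore
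\[
\EE[\T]\leq\ell\big(p^{-1}+ne^{-r}\big)+\big((1-p)^n+e^{-r}\big)\,Cr^{MN(N+1)}\leq Ch,
\]
because $(1-p)^n$ decays faster than any power of $r$ and $h\geq r^{-\beta'}$.
\end{proof}

\subsection{Proof for non-competitive dynamics}

\begin{proof}[Proof of {\rm(SDnc)}]
By \eqref{e:edges}, $\PP(\mathcal N_H)\to1$. The edge clocks are independent of everything else, so given $\mathcal N_H$ the network has the static law on $[0,H]$.

Under Assumption~\ref{a:static}, Proposition~\ref{p:static} gives the claim about admissible paths. It also shows that the static $\T/r^\theta$, conditioned on $\mathcal F_a$ in (I) and (II), converges in law to an integrable limit. Hence $\PP(\mathcal B)\to1$. For each large fixed $L$, the means restricted to $\{\T\leq Lr^\theta\}$ converge as well. By a diagonal argument, they converge to the mean of the limit when $L=H/r^\theta\to\infty$ slowly enough. The formulas follow from $\EE[Z]=1$ and $\EE[e^{-Z/b}]=b/(1+b)$ for a standard exponential $Z$.
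\end{proof}

\subsection{Proof for the time scale $r$}

Here and in the appendix we use the law of large numbers for the input. If $u\in U$ is inactive for a total time $s$ in $[0,t]$, then w.h.p., uniformly in $t\leq Kr$,
\begin{equation}
\label{e:lln}
Q_u(t)\geq q(t)+cs-o(r),\qquad q(t)=\gamma_Ur-(c-\rho_U)t.
\end{equation}
The analogous bound holds in $V$.

\begin{proof}[Proof of Proposition~\ref{p:one}]
(i) Given $\mathcal N_{2T_U}$, the network is static on $[0,2T_U]$, and Proposition~\ref{p:static} applies.

(ii) Let $G$ be the disjoint union of three edges $u_iv_i$ and a star with center $v\in V$ and $d$ leaves. Then $d^*=d$, so $d=2$ is critical and $d=3$ is supercritical. Fix a small $\delta>0$. Condition on the event that the six edges $u_iv_i$ and $u_iv$ flip once each during $[\delta r,2\delta r]$, and that no other flip occurs before $2T_U$. Its probability is a positive constant.

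By Lemma~\ref{l:priority}, w.h.p.\ each $u_i$ is inactive from its first deactivation until time $\delta r$. By \eqref{e:lln}, its queue then stays above $\rho_U\delta r/2$ until $T_U+\delta r$. The original leaves form a $2$-trap with $v$, so by Lemma~\ref{l:trap} the node $v$ stays inactive until $2\delta r+1$ with probability at least $1-C\delta\geq1/2$. In that case the $u_i$ are unblocked on $[2\delta r,2\delta r+1]$, and w.h.p.\ they are all active at some time in this interval. From then on they form a $3$-trap with $v$. By Lemma~\ref{l:trap} again, w.h.p.\ $v$ stays inactive until $T_U+\delta r$.
\end{proof}

For these two graphs, the conditioning events in \cite[(3.8)--(3.9)]{S21} require only that $v_1,v_2,v_3$ activate first and before being disconnected. This happens w.h.p., so the conditioning does not affect the counterexample.

\section{Conclusion}

For $\lambda\succeq r^{-\theta}$, one trap and one repeated trial show that the mean transition time has order $\lambda^{-1}\vee r^{-\beta'}$ on every initial graph. For slower edges the network is static on time scale $r^\theta$, and its typical mean is explicit under Assumption~\ref{a:static}. We have not determined the pre-factor for $\lambda\succeq r^{-\theta}$, nor the critical and supercritical static behavior when $T_V\leq T_U$.

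\appendix
\section{The static network}
\label{s:app}

This appendix replaces the results that \cite{S21} imports from \cite{BdHNS18} and \cite{BdHNS20}. It is not needed for (FD), (RD) or (SDc). Throughout, $\lambda=0$.

\begin{lemma}[\textbf{Nodes without neighbors}]
\label{l:free}
Consider a node without neighbors, with load $\rho$ and initial queue $x$. For every small $\delta>0$ there are $\eta,C>0$ such that, for all $x,t\geq0$,
\begin{equation}
\label{e:drift}
\EE\big[e^{\eta Q(t)}\big]\leq C\big(1+e^{\eta[x-(c-\rho-2\delta)t]}\big).
\end{equation}
If the nodes of $U$ are run without edges, then w.h.p.
\begin{itemize}
\item[\rm(i)] $Q_u(t)=q(t)+o(r)$, uniformly in $u\in U$ and $t\leq T_U$;
\item[\rm(ii)] for fixed $\eps>0$, they are all inactive together at some time before $T_U+\eps r$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Phi=e^{\eta Q}(1+\eta\delta(1-X))$ and let $\mathcal L$ be the generator. For small $\eta$, arrivals contribute at most $\eta(\rho+\delta)$ to $\mathcal L\Phi/\Phi$. The other terms contribute $-\eta c+\eta\delta$ if $X=1$ and $Q>0$. If $X=0$, they contribute $-\eta\delta/(1+\eta\delta)$ times the activation rate, which tends to $-\infty$ with $Q$. Hence $\mathcal L\Phi\leq-\eta(c-\rho-2\delta)\Phi+C$, and Dynkin's formula gives \eqref{e:drift}.

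The lower bound in (i) is \eqref{e:lln}. For the upper bound, apply Markov's inequality to \eqref{e:drift} at all integer times, use $Q(t)\leq Q(\lceil t\rceil)+c$, and let $\delta\downarrow0$.

For (ii), note that \eqref{e:drift} gives $\EE[Q_u(t)]\leq C$ for $t\geq T_U+\eps r/2$. Consider the first $k$ integer times in this range. With probability at least $1-2MC/L$, all queues are below $L$ at half or more of them. From such a state, all nodes are inactive one unit later with probability at least some $p_L>0$. So (ii) fails with probability at most $2MC/L+(1-p_L)^{k/2}$ for large $r$. Let $k\to\infty$ and then $L\to\infty$.
\end{proof}

\begin{proposition}[\textbf{Static limit laws}]
\label{p:static}
Suppose that Assumption~\ref{a:static} holds. In the supercritical regime, $\T/T_U\to1$ in probability. In the other two regimes, the probabilities $\PP(\mathcal F_a)$ of the admissible paths have positive limits that sum to $1$. Given $\mathcal F_a$, the variable
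\[
\frac{d^*\,\T}{g_U(\gamma_Ur)^{d^*-1}}\quad\text{(subcritical)},\qquad
-\kappa\log\Big(1-\frac{\T}{T_U}\Big)\quad\text{(critical)}
\]
is well defined w.h.p.\ and converges in law to $\sum_{k:\,\bar d_k=d^*}Z_k/m_k$, where the $Z_k$ are independent standard exponentials.
\end{proposition}

\begin{proof}
\emph{Step 1: removing the interaction.} Let $\tilde X$ be the activity process of $U$ run without edges, with the same clocks and input. Say that $v\in V$ is \emph{released} when it is first unblocked, and that $u\in U$ is \emph{free} until one of its neighbors is released. Free nodes follow $\tilde X$.

By \eqref{e:zeta}, \eqref{e:lln} and Lemma~\ref{l:priority}, w.h.p.\ the following holds until $T_V-\eps r$. Released nodes stay unblocked, so their neighbors stay inactive. Hence $v$ is released as soon as its free neighbors are all inactive in $\tilde X$. It then activates within time $o(1)$, before any further change in $U$. Since $U$ has no isolated nodes, $\T$ is the last release time plus $o(1)$. Nodes released together activate in an order decided by their own clocks and input, which by symmetry is uniform given $\tilde X$.

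It therefore suffices to study the release times that this rule defines from $\tilde X$. We will see that they are $o(r)$ in the subcritical regime and at most $T_U+o(r)$ otherwise. By Assumption~\ref{a:static}, they precede $T_V-\eps r$ for small $\eps$.

\medskip
\emph{Step 2: the supercritical regime.} Lemma~\ref{l:trap} and \eqref{e:lln} give
\[
\PP(\T\leq T_U-\eps r)\leq Cr^{1-\beta(d^*-1)}+o(1)=o(1).
\]
By Lemma~\ref{l:free}(ii), w.h.p.\ every node is released before $T_U+\eps r$.

\medskip
\emph{Step 3: one stage in the other regimes.} We work before time $T_U-\eps r$ and put
\[
g(t)=g_U(q(t)),\qquad \Lambda_d(t)=d\int_0^tg(y)^{1-d}\,\mathrm{d}y.
\]
By Lemma~\ref{l:free}(i), after changing the rates on an event of vanishing probability, we may assume that all activation rates in $\tilde X$ are $g(t)[1+o(1)]$, with a deterministic uniform error. Note that $g(t)\asymp r^\beta$ varies only on time scale $r$.

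Suppose that at a stopping time $s$ the set $W$ of free nodes is entirely active. Let $d$, with $1\leq d\leq d^*$, be the least size of the free neighborhood of an unreleased node. Call the $m$ distinct free neighborhoods of this size \emph{targets}. An excursion of $W$ is \emph{direct} for a target if its first $d$ jumps deactivate the nodes of that target. Given the past, an excursion starting at time $t$ is direct for a given target with probability
\begin{equation}
\label{e:direct}
\frac{d}{|W|}\prod_{j=1}^{d-1}\frac{d-j}{jg(t)}\,[1+o(1)]=\frac{d}{|W|}\,g(t)^{1-d}\,[1+o(1)].
\end{equation}
The gaps between excursions are exponential with rate $|W|$, and excursions have mean length $o(1)$. By the law of large numbers, the $j$-th excursion starts at $s+[1+o(1)]j/|W|$ for large $j$. Multiplying the successive failure probabilities from \eqref{e:direct}, we obtain
\[
\PP\big(\text{no direct excursion in }[s,t]\ \big|\ \text{history up to }s\big)=e^{-m[\Lambda_d(t)-\Lambda_d(s)]}+o(1).
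\]
Since \eqref{e:direct} is the same for all targets, the first target hit is asymptotically uniform and independent of the time. For $d=1$ both conclusions hold directly, because we are waiting for the first of $m$ deactivation clocks.

By Lemma~\ref{l:trap}, w.h.p.\ no excursion sees $d+1$ deactivations within time $O(r^{\beta(d-1)})$. So w.h.p.\ the next release is caused by the first direct excursion. It releases exactly the nodes whose free neighborhood is that target, and it leaves the remaining free nodes active.

\medskip
\emph{Step 4: iteration.} The stages thus follow the algorithm, and each admissible choice has positive limiting probability. Steps with $\bar d_k=0$ correspond to initial or simultaneous releases. A stage with $1\leq\bar d_k<d^*$ lasts $O(r^{\beta(\bar d_k-1)})$ in probability and adds $o(1)$ to $\Lambda_{d^*}$. A stage with $\bar d_k=d^*$ adds $Z_k/m_k$ in the limit, independently of the past and of the target.

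In the subcritical regime, $\Lambda_{d^*}(t)\sim d^*t\,g_U(\gamma_Ur)^{1-d^*}$ for $t=o(r)$. In the critical regime, $\Lambda_{d^*}(t)=-\kappa\log(1-t/T_U)$. In both, $\Lambda_{d^*}(T_U-\eps r)\to\infty$ as $r\to\infty$ and then $\eps\downarrow0$. This removes the restriction on time and completes the proof.
\end{proof}

\begin{remark}[\textbf{Assumption~\ref{a:static} cannot be dropped}]
\label{r:needed}
Adding $d$ isolated nodes to $U$, with $\beta(d-1)>1$, leaves $d^*$ unchanged. By Lemma~\ref{l:trap} it forces $\T\geq\gamma_Ur/(2c)$ w.h.p., so (I) fails.

Next, let $T_V<T_U$ and $\beta=1$. Let $G$ consist of two disjoint stars centered in $V$, with three and two leaves, and let $v$ be the center of the smaller one. The regime is supercritical, and w.h.p.\ $\T\geq T_U-o(r)$ as in Step 2. Fix a small $\delta>0$, independent of $B$. By Steps 1 and 3 applied to the smaller star, with probability at least $p$ the node $v$ is released before $\delta r$ and its leaves are inactive on $[\delta r,2\delta r]$. By \eqref{e:lln}, their queues then exceed $\rho_U\delta r/2$ until $T_U+\delta r$.

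Until it is blocked, $v$ evolves as a node without neighbors. Since $T_V<T_U$, \eqref{e:drift} shows that with conditional probability at least $1/2$, either $v$ is blocked during $[2\delta r,T_U]$ or $Q_v(T_U)\leq C$. In either case, with probability at least $p$ both leaves are active within one more time unit. By Lemma~\ref{l:trap}, $v$ then activates before $T_U+\delta r$ with probability at most $C/(B\delta)+o(1)$, where $C$ does not depend on $B$. For large $B$ this gives $\liminf\PP(\T>T_U+\delta r)>0$. Hence (III) fails, whichever high-probability event we condition on.
\end{remark}

\end{document}
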